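\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=26mm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\EF}{E_{\mathcal F}}
\newcommand{\R}{\mathbb R}
\newcommand{\nn}[1]{|||#1|||}

\title{\Large Sharp limits for the optimization of conditional monotone mean--variance and entropic risk measures over closed sums of sublattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

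\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
Guo recommended sublattices as payoff spaces for monotone mean--variance optimization, and proved the existence of risk minimizers inside a random ball. We determine how far the sublattice condition can be relaxed to finite sums of sublattices when the ball is removed. The payoff space is a closed sum of $d$ conditional $L^2$--spaces, which models options on $d$ underlyings. Prices are given by a discount factor $q>0$ such that $q$ and $1/q$ have finite conditional moments of orders $a\ge2$ and $b>0$. Risk is minimized over all returns, with no constraint on the mean. Put $\tau=2$ for conditional monotone mean--variance and $\tau=1$ for conditional entropic risk. We prove that an optimal return exists in every such market if and only if $d=1$, or $d=2$ and $\tau/a+1/b\le1/2$. For $d=2$ and $\tau/a+1/b>1/2$, the risk added by a ball of radius $r$ is $O(r^{-\alpha})$ with $\alpha=(1-\tau/a)/(\tau/a+1/b-1/2)$. This rate is optimal in the worst case, even if the maximal correlation of the underlyings is arbitrarily small. For $d=3$ the added risk can decay arbitrarily slowly, even if $q$ is uniformly as close to $1$ as we please.

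\section{Introduction}

Hansen and Richard \cite{HR} showed that conditional mean--variance analysis can be carried out on a closed module of square integrable payoffs, where optimal returns come from orthogonal projection. The mean--variance criterion is not monotone. Its monotone modification was introduced by Maccheroni, Marinacci, Rustichini and Taboga \cite{MMRT}, and the conditional version by Filipovi\'c, Kupper and Vogelpoth \cite{FKV}. A monotone criterion does not penalize large gains, so a minimizing sequence may be unbounded and the projection argument is lost.

Guo \cite{Guo19} studied this difficulty for conditional monotone mean--variance and conditional entropic risk. He showed that neither is coercive. For the former he characterized the optimal returns and proved that their truncation is unique when the payoff space is a sublattice, and he recommended such payoff spaces \cite[Theorem 4.6, Remark 4.7]{Guo19}. He obtained existence for returns with a given conditional mean in a random ball, and noted that a satisfactory existence theory was missing \cite[Theorem 4.11, Remark 4.17]{Guo19}. Now a sublattice is the market of all options on one, possibly vector valued, underlying \cite{GJ}. Options written separately on $d$ underlyings span a sum of $d$ sublattices. It is therefore natural to ask for which of these sums the ball is needed, and how much it costs when it is needed.

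Several neighbouring questions have been answered. For monotone mean--variance, the case of finitely many assets is treated in \cite{CMMR}, and the dynamic existence theorems of \cite{Cer,CRS} allow gains that are not square integrable. Guasoni and Mayerhofer \cite{GM} solved the ordinary mean--variance problem for options on several dependent assets; a related problem for signed $L^p$--densities is solved in \cite{GMZ}. Leung, Lorig and Shirai \cite{LLS} derived the optimality equations for exponential utility with options on two assets, and studied their iteration on finite state spaces. It is also known that payoff spaces containing options may fail to be closed \cite{ALS}, and that downside risk with a prescribed mean may have no minimizer even in a complete market \cite{JYZ}. Neither of these causes is present in our problem, where the payoff space is closed and the mean is free.

The closest existence results come from regularized optimal transport, whose potentials are the option positions of an optimal portfolio. For quadratic regularization, Lorenz, Manns and Meyer \cite{LMM} obtained square integrable potentials on compact domains, and Nutz \cite{Nutz} obtained integrable potentials on general spaces. These two results assume marginal densities bounded away from zero and a product reference measure, which here means independent underlyings. For entropy, the existence of measurable potentials is studied by R\"uschendorf and Thomsen \cite{RT}. Kwok, Lau and Ramachandran \cite{KLR} bound the potentials of a finite, nearly balanced matrix by means of a spectral gap, with a logarithmic dependence on its size. These results do not decide whether an optimal return exists in a closed sum of dependent sublattices.

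In this paper we settle that question in terms of the number of summands and the moments of a discount factor $q$. Suppose that $q$ and $1/q$ have finite conditional moments of orders $a$ and $b$. For two summands, existence is guaranteed exactly when $2/a+1/b\le1/2$ in the case of monotone mean--variance, and exactly when $1/a+1/b\le1/2$ in the case of entropic risk. Thus, among discount factors bounded away from zero, the critical moment for monotone mean--variance is the fourth, although the problem is posed in $L^2$. Outside these ranges we find the optimal worst--case rate at which the cost of Guo's ball decays. For three summands we construct markets with $q$ uniformly close to $1$ in which no optimal return exists and the cost decays as slowly as prescribed. The positive results hold for an arbitrary conditioning $\sigma$--algebra, while the counterexamples already occur for the trivial one.

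Section \ref{s2} describes the markets and derives a Poincar\'e inequality from closedness. Section \ref{s3} reduces both risk measures to an integral functional and gives a tool for lower bounds. Section \ref{s4} proves the matching upper and lower bounds for two sublattices. Section \ref{s5} treats three sublattices and completes the classification.

\section{Some fundamentals on sums of sublattices}\label{s2}

Let $(\Omega,\mathcal E,P)$ be a probability space and $\F\subset\G_i\subset\mathcal E$, $1\le i\le d$, be $\sigma$--algebras containing the null sets. Relations between random variables hold almost surely, $\bigwedge$ and $\bigvee$ denote essential infimum and supremum, and $\EF=E[\,\cdot\,|\F]$ is the generalized conditional expectation. We write $L^0(\F)$ for the real $\F$--measurable variables and $L^0_{++}(\F)$ for the strictly positive ones.

For $0<p<\infty$ put $\nn{x}_p=\EF[|x|^p]^{1/p}$, and let $\nn x_\infty$ be the least $\F$--measurable majorant of $|x|$. The module $L^p_\F(\G)$ consists of the $\G$--measurable $x$ with $\nn x_p<\infty$. We give $L^2_\F(\G)$ the $(\varepsilon,\lambda)$--topology, in which $x_n\to x$ means that $\nn{x_n-x}_2\to0$ in probability. It is a complete metrizable topological vector space, stable under pasting along countable $\F$--measurable partitions \cite{HR,Guo10}, and it is a sublattice of $L^2_\F(\mathcal E)$. Put $M_i=L^2_\F(\G_i)$.

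\begin{assumption}\label{A}
The payoff space $M=M_1+\dots+M_d$ is closed in $L^2_\F(\mathcal E)$. The pricing function is $\pi(x)=\EF[qx]/r^f$, where $r^f\in L^0_{++}(\F)$, and $q\in L^2_\F(\mathcal E)$ is strictly positive with $\EF[q]=1$.
\end{assumption}

\begin{definition}
A pair $(M,\pi)$ as in Assumption \ref{A} is a \emph{market with $d$ underlyings}. For $2\le a\le\infty$ and $0<b\le\infty$, it is of \emph{type $(a,b)$} if $q$ can be chosen with $\nn q_a<\infty$ and $\nn{1/q}_b<\infty$. We use $1/\infty=0$. The sets of returns and of zero--price payoffs are $R_\pi=\{x\in M:\pi(x)=1\}$ and $Z_\pi=\{x\in M:\pi(x)=0\}$, so that $R_\pi=r^f+Z_\pi$.
\end{definition}

\begin{remark}\label{corr}
These markets satisfy the standing hypotheses of \cite[Section 4]{Guo19}. Let $\F$ be trivial and $d=2$. The maximal correlation $\varrho$ is the supremum of the correlations of nonconstant $f\in M_1$ and $h\in M_2$. For centered $f,h$ we have $\|f+h\|_2^2\ge(1-\varrho)(\|f\|_2^2+\|h\|_2^2)$, so $M$ is closed if $\varrho<1$. This covers two nondegenerate jointly lognormal underlyings. See \cite{Fes} for the closedness of such sums in general.
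\end{remark}

In the next two lemmas $d=2$ and $\G_0=\G_1\cap\G_2$.

\begin{lemma}\label{gap}
There is $\kappa\in L^0(\F)$ such that $\nn{f-E[f|\G_0]}_2\le\kappa\nn{f-h}_2$ for all $f\in M_1$ and $h\in M_2$.
\end{lemma}

\begin{proof}
The submodule $M_1^0=\{f\in M_1:E[f|\G_0]=0\}$ is closed, and $(f,h)\mapsto f-h$ is a continuous linear bijection from $M_1^0\times M_2$ onto $M$. By the open mapping theorem, the module homomorphism $T(f-h)=f-E[f|\G_0]$ is continuous on $M$. Hence the family $\{\nn{Tm}_2:m\in M,\ \nn m_2\le1\}$ is bounded in probability. By pasting it is directed upwards, so its essential supremum $\kappa$ is the limit of an increasing sequence from the family, and is finite. Apply this bound to $m/(\nn m_2+1/n)$ and let $n\to\infty$.
\end{proof}

For $p,N>0$ put $\phi_{p,N}(t)=\operatorname{sgn}(t)(|t|\wedge N)^p$. The following proof is the co--area argument familiar from Cheeger's inequality, see \cite{LS}.

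\begin{lemma}\label{poincare}
Every $u\in M$ has a representation $u=f-h$ with $f\in M_1$ and $h\in M_2$ such that $U=|f|\vee|h|$ satisfies
\[
\EF[(U\wedge N)^p]\le(2\kappa^2+1)\,\EF\big[|\phi_{p,N}(f)-\phi_{p,N}(h)|\big]\qquad\text{for all }p,N>0.
\]
\end{lemma}

\begin{proof}
Start from any representation, and let $\mu$ be a conditional median of $f$ given $\G_0$. Since $\mu^2\le2E[f^2|\G_0]$, we have $\mu\in M_1\cap M_2$. Subtracting it from $f$ and $h$, we may assume $\mu=0$. For $t>0$ let $A=\{f>t\}$ and $B=\{h>t\}$. Then $P(A|\G_0)\le1/2$, and Lemma \ref{gap} gives
\[
\tfrac12\EF[I_A]\le\EF\big[(I_A-P(A|\G_0))^2\big]\le\kappa^2\EF[I_{A\triangle B}].
\]
Therefore $\EF[I_{A\cup B}]\le(2\kappa^2+1)\EF[I_{A\triangle B}]$. The same holds for $A'=\{f<-t\}$ and $B'=\{h<-t\}$, and the four sets cover $\{U>t\}$. Add the two inequalities and integrate against $pt^{p-1}dt$ over $(0,N)$. The claim follows because
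\[
\int_0^Npt^{p-1}(I_{A\triangle B}+I_{A'\triangle B'})\,dt=|\phi_{p,N}(f)-\phi_{p,N}(h)|.\qedhere
\]
\end{proof}

\section{On the two conditional convex risk measures}\label{s3}

For constants $\beta,\gamma>0$, the conditional monotone mean--variance and entropic risk measures on $L^2_\F(\mathcal E)$ are
\begin{align*}
V_\beta(x)&=\bigvee\Big\{-\EF[xy]-\tfrac1{2\beta}\EF[(y-1)^2]:\ y\in L^2_\F(\mathcal E),\ y\ge0,\ \EF[y]=1\Big\},\\
\rho_\gamma(x)&=\tfrac1\gamma\ln\EF[e^{-\gamma x}].
\end{align*}
The letter $\rho$ denotes either of them. We put $\tau=2$ if $\rho=V_\beta$ and $\tau=1$ if $\rho=\rho_\gamma$.

\begin{problem}\label{P}
Find $x^*\in R_\pi$ such that $\rho(x^*)\le\rho(x)$ for all $x\in R_\pi$.
\end{problem}

For $V_\beta$ this is \cite[Problem 4.5]{Guo19}. For a real number $r>0$, the \emph{cost of the ball} is
\begin{equation}\label{Delta}
\Delta(r)=\bigwedge\{\rho(x):x\in R_\pi,\ \nn{x-r^f}_2\le r\}-\bigwedge\{\rho(x):x\in R_\pi\}.
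\end{equation}
The ball in \cite{Guo19} is centered at $0$, which changes the radius by at most $r^f$. The function $\Delta$ is nonincreasing. If $\F$ is trivial and $\Delta(r)>0$ for every $r$, then Problem \ref{P} has no solution.

We have $\rho(r^f+z)=\rho(z)-r^f$, $V_\beta(z)=V_1(\beta z)/\beta$ and $\rho_\gamma(z)=\rho_1(\gamma z)/\gamma$. Changing the risk aversion thus only rescales $Z_\pi$, $r$ and $\Delta$. Our theorems hold for all $\beta$ and $\gamma$, but \emph{in the lemmas, examples and proofs we take $\beta=\gamma=1$ and minimize over $Z_\pi$.} Put
\[
\Psi(t)=\tfrac12\big((t^+)^2+1\big)\quad\text{if }\tau=2,\qquad\Psi(t)=e^t-1\quad\text{if }\tau=1.
\]
The derivative $\psi=\Psi'$ is $t^+$ or $e^t$, and $\psi^{-1}$ is well defined on $(0,\infty)$. Define
\[
J(m)=\EF[\Psi(m)-qm],\qquad J_*=\bigwedge\{J(m):m\in M\}.
\]
Since $\Psi(t)-qt\ge-1-q^2/2$ and $J(0)\le1/2$, the variable $J_*$ is finite. The next lemma is the optimized certainty equivalent representation of \cite{BT,CMMR} in our setting.

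\begin{lemma}\label{red}
For $z\in Z_\pi$ we have $\rho(z)=\min\{J(c-z):c\in L^0(\F)\}$. For $m\in M$, the payoff $z_m=\EF[qm]-m$ belongs to $Z_\pi$ and satisfies
\[
\rho(z_m)\le J(m),\qquad\nn{z_m}_2\le(1+\nn q_2)\nn m_2.
\]
Consequently $\bigwedge_{Z_\pi}\rho=J_*$, and Problem \ref{P} has a solution iff $J$ attains $J_*$ on $M$.
\end{lemma}

\begin{proof}
For $z\in Z_\pi$ we have $J(c-z)=\EF[\Psi(c-z)]-c$. Let $\tau=2$. By \cite[Lemma 3.9 and the proof of Theorem 3.10]{Guo19}, there is $c\in L^0(\F)$ with $\EF[(c-z)^+]=1$ and $V_1(z)=\frac12\EF[((c-z)^+)^2]+\frac12-c$. By convexity this $c$ is a minimizer. Let $\tau=1$. Where $\EF[e^{-z}]$ is finite, the minimum is attained at $c=-\ln\EF[e^{-z}]$ and equals $\rho_1(z)$; elsewhere both sides are infinite. The other assertions follow from $m=\EF[qm]-z_m$ and the Cauchy--Schwarz inequality.
\end{proof}

Our examples are built around a function $m^*$ that satisfies the optimality equations but lies outside $M$. Let $H(t)=e^{-|t|}-1+|t|$. This function is even and convex, and vanishes only at $0$.

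\begin{lemma}\label{low}
Let $\F$ be trivial. Let $m^*$ be a real random variable such that $y=\psi(m^*)\in L^2$ and $q-y$ is orthogonal to $M$. Suppose that there are $t_0\in\R$ and events $\Omega_N\uparrow\Omega$ such that each $m_N=m^*I_{\Omega_N}+t_0I_{\Omega\setminus\Omega_N}$ is a bounded element of $M$.
\begin{enumerate}[(1)]
\item For every $z\in Z_\pi$ there is $c\in\R$ such that $v=c-z-m^*$ satisfies
\[
\rho(z)-J_*\ge\lambda^\tau E\big[H(\lambda^{1-\tau}v)I_{\{y\ge\lambda\}}\big]\qquad\text{for all }\lambda>0.
\]
\item If $m^*\in L^1$ and $y$ is not constant, there is $\bar w\in\R$ with $\inf\{\rho(z):z\in Z_\pi,\ E[z]=\bar w\}=J_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $y\in L^2$, both $\Psi(m^*)$ and $ym^*$ are integrable. For $m\in M$ and $v=m-m^*$,
\[
J(m)=E[\Psi(m)-ym]=E[\Psi(m^*)-ym^*]+E\int_0^v\big(\psi(m^*+t)-\psi(m^*)\big)\,dt,
\]
and the inner integral is nonnegative. By dominated convergence $J(m_N)\to E[\Psi(m^*)-ym^*]$, so this number equals $J_*$. On $\{y\ge\lambda\}$, the quantity $|\psi(m^*+t)-\psi(m^*)|$ is at least $|t|\wedge\lambda$ if $\tau=2$, and at least $\lambda(1-e^{-|t|})$ if $\tau=1$. In both cases it is at least $\lambda(1-\exp(-\lambda^{1-\tau}|t|))$, so the inner integral is at least $\lambda^\tau H(\lambda^{1-\tau}v)$. Now take $m=c-z$ with $J(m)=\rho(z)$.

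(2) The payoffs $z_N=E[ym_N]-m_N\in Z_\pi$ are bounded, $\rho(z_N)\to J_*$, and $E[z_N]\to\bar w:=E[ym^*]-E[m^*]$. As $E[y]=1$, this is the covariance of $m^*$ with a nonconstant nondecreasing function of $m^*$, so $\bar w>0$. Taking multiples of one $z_N$ with nonzero mean, we see that the convex function $W(w)=\inf\{\rho(z):z\in Z_\pi,\ E[z]=w\}\ge J_*$ is finite on $\R$. It is therefore continuous, and $W(\bar w)=\lim W(E[z_N])=J_*$.
\end{proof}

\section{Optimization over a sum of two sublattices}\label{s4}

Fix $2\le a\le\infty$ and $0<b\le\infty$, and put
\[
\chi=\frac\tau a+\frac1b-\frac12,\qquad\text{and}\qquad\alpha=\frac{1-\tau/a}{\chi}\quad\text{when }\chi>0.
\]
The two main results of this section match each other.

\begin{theorem}\label{upper}
Consider a market of type $(a,b)$ with two underlyings.
\begin{enumerate}[(1)]
\item If $\chi\le0$, then Problem \ref{P} has a solution.
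\item If $\chi>0$, there is $C\in L^0_{++}(\F)$ such that $\Delta(r)\le Cr^{-\alpha}$ for all $r>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{lower}
Let $\chi>0$ and $\delta_0>0$, and let $\eta$ be a positive function with $\eta(r)\to0$ as $r\to\infty$. Each of the following properties holds in some market of type $(a,b)$ with two underlyings, countable $\Omega$, trivial $\F$ and maximal correlation at most $\delta_0$:
\begin{enumerate}[(1)]
\item $\Delta(r)\ge c\,r^{-\alpha}(\ln r)^{-2-\alpha}$ for some $c>0$ and all large $r$;
\item $\Delta(r)\ge\eta(r)\,r^{-\alpha}$ along a sequence $r\to\infty$.
\end{enumerate}
In these markets Problem \ref{P} has no solution.
\end{theorem}

\begin{remark}
Take $b=\infty$. Then entropic risk always has a minimizer. Monotone mean--variance always has one if $a\ge4$, while for $2\le a<4$ it may have none, and the optimal exponent is $\alpha=2(a-2)/(4-a)$. If instead $a=\infty$, the exact condition for both risk measures is $b\ge2$.
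\end{remark}

We first prepare the proof of Theorem \ref{upper}. If $\chi<0$, we may decrease $b$ until $\chi=0$. So assume $\chi\ge0$, and define
\[
p=\Big(\frac\tau a+\frac1b\Big)^{-1}\in(0,2],\qquad\nu=p\Big(1+\frac1b\Big),\qquad\zeta=\frac{2-p}{1+\nu-p}.
\]
Then
\begin{equation}\label{expo}
\frac\tau a+\frac{\nu-1}p=1,\qquad\nu\ge\max(1,p),\qquad0\le\zeta\le1.
\end{equation}
If $\chi=0$, then $\zeta=0$. If $\chi>0$, then $\zeta>0$ and $\alpha=2(1-\zeta)/\zeta$.

We penalize the distance to a suitable element $\ell\in M_1$. For $\tau=2$ take $\ell=0$. For $\tau=1$ take
\[
\ell=\ln s,\qquad s=1+E[q^2|\G_1]^{1/2},
\]
and note that $\nn s_a<\infty$ by Jensen's inequality. This choice of center allows us to include the endpoint $\chi=0$ for entropic risk. For real $\varepsilon>0$ put
\[
J_\varepsilon(u)=J(\ell+u)+\frac\varepsilon2\nn u_2^2,\qquad j(\varepsilon)=\bigwedge\{J_\varepsilon(u):u\in M\}.
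\]
The variable $J_\varepsilon(0)$ is finite, and $j(\varepsilon)\downarrow J_*$ as $\varepsilon\downarrow0$.

\begin{lemma}\label{pen}
The functional $J_\varepsilon$ has a minimizer $u_\varepsilon\in M$, and
\begin{equation}\label{euler}
\EF\big[(\psi(\ell+u_\varepsilon)-q+\varepsilon u_\varepsilon)g\big]=0\qquad\text{for every bounded }g\in M.
\end{equation}
\end{lemma}

\begin{proof}
Convexity of $J$ and the parallelogram law give
\begin{equation}\label{par}
\frac\varepsilon8\nn{u-u'}_2^2\le\frac12\big(J_\varepsilon(u)+J_\varepsilon(u')\big)-j(\varepsilon)\qquad(u,u'\in M).
\end{equation}
By pasting, the values of $J_\varepsilon$ are directed downwards. Hence $J_\varepsilon(u_n)\downarrow j(\varepsilon)$ for some sequence $u_n$, which converges to some $u_\varepsilon\in M$ by \eqref{par}. Along a subsequence, $u_n\to u_\varepsilon$ and $\nn{u_n-u_\varepsilon}_2\to0$ almost surely. Since $\Psi\ge-1$, the conditional Fatou lemma gives $J_\varepsilon(u_\varepsilon)=j(\varepsilon)$. Finally $\EF[\psi(\ell+u_\varepsilon+t)]<\infty$ for every real $t$. By conditional dominated convergence we may differentiate $J_\varepsilon(u_\varepsilon+tg)$ at $t=0$, which gives \eqref{euler}.
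\end{proof}

The main estimate uses a property special to two summands: if $u=f-h$ and $\phi$ is bounded and nondecreasing, then $\phi(f)-\phi(h)$ is a payoff with the same sign as $u$. We test with truncated powers and use moments of a weight and of its reciprocal, as in the theory of nonuniformly elliptic equations \cite{Tru}.

\begin{lemma}\label{key}
There is $C\in L^0_{++}(\F)$ such that $\nn{u_\varepsilon}_2^2\le C\varepsilon^{-\zeta}$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
The letter $C$ denotes elements of $L^0_{++}(\F)$ that depend only on $a$, $b$, $\kappa$, $\nn q_a$ and $\nn{1/q}_b$. Write $u=u_\varepsilon=f-h$ and $U=|f|\vee|h|$ as in Lemma \ref{poincare}, and put
\[
U_N=U\wedge N,\qquad R=\big(q|u|-(\psi(\ell+u)-q)u\big)^+.
\]
Let $\phi$ be bounded, nondecreasing and Lipschitz. Then $g=\phi(f)-\phi(h)\in M$ equals $\vartheta u$, where $\vartheta\ge0$ is the difference quotient of $\phi$ and $\vartheta=0$ on $\{u=0\}$. By \eqref{euler},
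\begin{equation}\label{test}
\EF\big[(q+\varepsilon|u|)|g|\big]\le\EF[R\vartheta].
\end{equation}

\emph{Step 1.} We claim that, with the convention $0^0=1$,
\begin{equation}\label{Rb}
\EF[RU_N^{\nu-1}]\le C\big(1+\nn{U_N}_p^{\nu-1}\big).
\end{equation}
Let $\tau=2$. Then $R=0$ where $u\le0$, and $R=(2qu-u^2)^+\le q^2$ where $u>0$. So \eqref{Rb} follows from H\"older's inequality and \eqref{expo}.

Let $\tau=1$. Then $R=s|u|e^{-|u|}$ where $u\le0$, and $R=(2q-se^u)^+u\le(q^2/s)ue^{-u}$ where $u>0$. Moreover $U_N\le|f|\wedge N+|u|$, and the functions $te^{-t}$ and $t^\nu e^{-t}$ are bounded for $t\ge0$. Hence
\[
RU_N^{\nu-1}\le C\,(s+q^2/s)\big(1+(|f|\wedge N)^{\nu-1}\big).
\]
The last factor is $\G_1$--measurable, and $E[s+q^2/s\,|\G_1]\le2s$. Thus $\EF[RU_N^{\nu-1}]\le C\EF[s(1+U_N^{\nu-1})]$, and H\"older's inequality again gives \eqref{Rb}.

\emph{Step 2.} Take $\phi=\phi_{\nu,N}$, for which $\vartheta\le\nu U_N^{\nu-1}$. Put $\sigma=p/\nu\le1$, so that $1/\sigma=1+1/b$. The map $t\mapsto\operatorname{sgn}(t)|t|^\sigma$ is $\sigma$--H\"older with constant $2$, whence $|\phi_{p,N}(f)-\phi_{p,N}(h)|\le2|g|^\sigma$. Lemma \ref{poincare}, H\"older's inequality, \eqref{test} and \eqref{Rb} now give
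\[
\nn{U_N}_p^\nu\le C\nn g_\sigma\le C\nn{1/q}_b\,\EF[q|g|]\le C\big(1+\nn{U_N}_p^{\nu-1}\big).
\]
Since $\nn{U_N}_p$ is finite, it is at most $\max(1,2C)$. Letting $N\to\infty$ here and in \eqref{Rb}, we obtain
\begin{equation}\label{Ub}
\EF[U^p]\le C,\qquad\EF[RU^{\nu-1}]\le C.
\end{equation}

\emph{Step 3.} For $0<T<N$ take $\phi=\phi_{1,N}-\phi_{1,T}$. Then $\vartheta\le I_{\{U>T\}}$ and $|g|\le|u|$. By \eqref{test} and \eqref{Ub},
\[
\varepsilon\EF[g^2]\le\EF[RI_{\{U>T\}}]\le CT^{1-\nu}.
\]
As $N\to\infty$, $g$ tends pointwise to $u-\tilde u$, where $\tilde u=\phi_{1,T}(f)-\phi_{1,T}(h)$. Also $\EF[\tilde u^2]\le4\EF[(U\wedge T)^2]\le CT^{2-p}$. Fatou's lemma gives
\[
\nn u_2^2\le C\big(\varepsilon^{-1}T^{1-\nu}+T^{2-p}\big).
\]
Choose $T=\varepsilon^{-1/(1+\nu-p)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(1) Let $\varepsilon'<\varepsilon$, $u=u_\varepsilon$ and $u'=u_{\varepsilon'}$. Adding $J_\varepsilon(u)\le J_\varepsilon(u')$ and $J_{\varepsilon'}(u')\le J_{\varepsilon'}(u)$ gives $\nn u_2\le\nn{u'}_2$. The second inequality then gives $J(\ell+u')\le J(\ell+u)$. So \eqref{par} implies
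\[
\nn{u-u'}_2^2\le2\big(\nn{u'}_2^2-\nn u_2^2\big).
\]
Since $\zeta=0$, the increasing sequence $\nn{u_{1/n}}_2$ has a finite limit by Lemma \ref{key}. Hence $u_{1/n}$ converges to some $u_0\in M$. As in Lemma \ref{pen}, Fatou's lemma yields $J(\ell+u_0)\le\lim j(1/n)=J_*$. Apply Lemma \ref{red}.

(2) The payoff $z=0$ gives $\Delta(r)\le-J_*$, which settles the case $\alpha=0$. Let $\alpha>0$, so that $0<\zeta<1$. By Lemma \ref{key},
\[
j(\varepsilon)-j(\varepsilon/2)\le\frac\varepsilon4\nn{u_{\varepsilon/2}}_2^2\le C\varepsilon^{1-\zeta}.
\]
Summing over $\varepsilon,\varepsilon/2,\dots$ gives $J(\ell+u_\varepsilon)-J_*\le C\varepsilon^{1-\zeta}$. For $\varepsilon=4^{-n}$, $n\ge0$, Lemma \ref{red} provides $z_n\in Z_\pi$ and one $C\in L^0_{++}(\F)$ with
\[
\nn{z_n}_2\le C2^{n\zeta},\qquad\rho(z_n)-J_*\le C2^{-n\zeta\alpha}.
\]
Given $r$, let $z=z_n$ on $\{C2^{n\zeta}\le r<C2^{(n+1)\zeta}\}$ and $z=0$ on $\{r<C\}$. Then $z\in Z_\pi$, $\nn z_2\le r$, and $\rho(z)-J_*\le(C+|J_*|)(2C/r)^\alpha$.
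\end{proof}

We turn to the lower bound. In the following example, long chains of expensive states force large gains on cheap states.

\begin{example}\label{ex2}
Let $0<\delta\le1/100$ and $r^f=1$. Let $K$ be an infinite set of positive integers, and let $w_k>0$, $k\in K$, satisfy $\sum w_k\le1$. Put
\[
\lambda_k=2^{k/a},\qquad n_k=\big\lceil2^{k(1/a+1/b)}\big\rceil,\qquad S_k=\delta w_k2^{-k}.
\]
Note that $1\le\lambda_k\le n_k$ and $\sum S_k\lambda_k^2\le\delta$. We omit the index $k$ when it is fixed.

\emph{The states.} A state is a pair of labels, $X_1$ and $X_2$ are the coordinates, and $\G_i=\sigma(X_i)$. There is a state $\omega_0=(0,0)$, and a block of states for each $k\in K$. The label $0$ is common to all blocks, while each block has its own copy of the labels $1,\dots,n$. The block consists of
\[
(j,j-1)\text{ and }(j,j),\text{ of probability }\delta S/n\text{ each},\qquad(0,j),\text{ of probability }S/n,
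\]
for $1\le j\le n$. The remaining mass, which is at least $1-\delta$, goes to $\omega_0$.

\emph{Closedness.} Let $f\in M_1$ and $h\in M_2$. Subtracting constants, assume that they vanish at the label $0$. Then $|E[f]|\le\sqrt\delta\|f\|_2$, and likewise for $h$. Since $P(X_1\ne0\,|X_2=j)\le2\delta$ for $j\neq0$, we also have $|E[fh]|\le\sqrt{2\delta}\|f\|_2\|h\|_2$. So the maximal correlation is at most $(\sqrt{2\delta}+\delta)/(1-\delta)\le2\sqrt\delta$, and $M$ is closed by Remark \ref{corr}.

A function $m$ has the form $f(X_1)-h(X_2)$, integrability aside, iff in each block
\begin{equation}\label{cycle}
m(0,j)-m(\omega_0)=\sum_{i=1}^j\big(m(i,i)-m(i,i-1)\big)\qquad(1\le j\le n).
\end{equation}
Necessity follows by telescoping. For sufficiency take $h(j)=m(\omega_0)-m(0,j)$ and $f(j)=m(j,j)+h(j)$ for $0\le j\le n$.

\emph{An element orthogonal to $M$.} In each block put
\[
\xi(0,j)=\delta\lambda/n,\qquad\xi(j,j-1)=-\xi(j,j)=\lambda(n-j+1)/n.
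\]
The integral of $\xi$ over the block is $\delta\lambda S/n\le\delta S$. Choose $\xi(\omega_0)$ so that $E[\xi]=0$; then $-\delta\le\xi(\omega_0)\le0$ and $\xi\in L^2$. Sum \eqref{cycle} over $j$ and multiply by $\delta\lambda S/n^2$. This shows that $\xi\cdot(m-m(\omega_0))$ has integral zero over each block when $m\in M$. Hence $\xi$ is orthogonal to $M$.

\emph{The prices.} Put $L=\psi^{-1}(3\lambda)-\psi^{-1}(2\lambda)$. It equals $\lambda$ or $\ln(3/2)$, so $L\ge\lambda^{\tau-1}/3$. For $t_0\in\R$ define
\[
m^*(\omega_0)=t_0,\quad m^*(j,j-1)=\psi^{-1}(3\lambda),\quad m^*(j,j)=\psi^{-1}(2\lambda),\quad m^*(0,j)=t_0-jL.
\]
This function satisfies \eqref{cycle}, and $y=\psi(m^*)\in L^2$. The mean $E[y]$ is continuous in $t_0$. It is at most $1/2+5\delta^2$ if $\psi(t_0)=1/2$, and at least $2(1-\delta)$ if $\psi(t_0)=2$. Fix an intermediate $t_0$ with $E[y]=1$, and let $q=y+\xi$. Then $E[q]=1$ and $1/4\le q(\omega_0)\le2$. In a block, $\delta\lambda/n\le q\le3$ at the states $(0,j)$, and $\lambda\le q\le4\lambda$ at the others. Therefore
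\[
\tfrac\delta2\,2^{-k/b}\le q\le4\cdot2^{k/a}\qquad\text{on block }k.
\]
That block has probability at most $w_k2^{-k}$, so the market is of type $(a,b)$. Lemma \ref{low} applies, with $\Omega_N$ consisting of $\omega_0$ and the first $N$ blocks.
\end{example}

\begin{proof}[Proof of Theorem \ref{lower}]
Use Example \ref{ex2} with $2\sqrt\delta\le\delta_0$. Fix $k\in K$ and put
\[
r_k=\tfrac1{36}\sqrt{\delta w_k}\;2^{k\chi}\le\tfrac1{12}nL\sqrt S.
\]
Let $z\in Z_\pi$ with $\|z\|_2\le r_k$, and let $v=c-z-m^*$ be given by Lemma \ref{low}. The states $(0,j)$ with $j\ge n/2$ have total probability at least $S/2$, so one of them satisfies $|z(0,j)|\le r_k\sqrt{2/S}$. The same bound holds at $\omega_0$. For this $j$,
\[
v(0,j)-v(\omega_0)\ge jL-3r_k/\sqrt S\ge nL/4\ge n\lambda^{\tau-1}/12.
\]
The function $v$ satisfies \eqref{cycle}. Hence the average of $|v|$ over the $2n$ equally likely states $(i,i-1)$ and $(i,i)$ is at least $\lambda^{\tau-1}/24$. These states have total probability $2\delta S$, and $y\ge\lambda$ on them. Lemma \ref{low} and Jensen's inequality give $\rho(z)-J_*\ge2\delta S\lambda^\tau H(1/24)$. Since $S\lambda^\tau=\delta w_k2^{-k\alpha\chi}$, we obtain
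\begin{equation}\label{lb}
\Delta(r_k)\ge c_1w_k^{1+\alpha/2}r_k^{-\alpha},
\end{equation}
where $c_1>0$ depends only on $\delta$ and $\alpha$.

For (1), take all $k\ge1$ and $w_k=1/(2k^2)$. Then $r_k\to\infty$ and $r_{k+1}\le2^\chi r_k$. For large $r$, the least $k$ with $r_k\ge r$ satisfies $r_k\le2^\chi r$ and $k=O(\ln r)$. Now use $\Delta(r)\ge\Delta(r_k)$ and \eqref{lb}.

For (2), take $K=\{k_1<k_2<\cdots\}$ and $w_{k_i}=2^{-i}$. Choose $k_i$ so large that $r_{k_i}\ge i$ and $\eta(r_{k_i})\le c_12^{-i(1+\alpha/2)}$, and apply \eqref{lb}.

In both cases $\Delta(r)>0$ for all $r$, so Problem \ref{P} has no solution.
\end{proof}

\section{Optimization over a sum of three sublattices}\label{s5}

With a third underlying, both conclusions of Theorem \ref{upper} fail under all moment conditions.

\begin{theorem}\label{three}
Let $\delta_0>0$, and let $\eta$ be a positive function with $\eta(r)\to0$ as $r\to\infty$. For each of the two risk measures there is a market with three underlyings, countable $\Omega$, trivial $\F$ and $|q-1|\le\delta_0$, in which Problem \ref{P} has no solution and
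\[
\Delta(r)\ge\eta(r)\qquad\text{for all large }r.
\]
For a suitable $\mathrm w\in\R$, both conclusions remain true when the constraint $E[x]=\mathrm w$ of \cite[Problem 4.9]{Guo19} is added to Problem \ref{P} and to both infima in \eqref{Delta}.
\end{theorem}

\begin{corollary}\label{class}
Let $d\ge1$, $2\le a\le\infty$ and $0<b\le\infty$. Problem \ref{P} has a solution in every market of type $(a,b)$ with $d$ underlyings iff $d=1$, or $d=2$ and $\tau/a+1/b\le1/2$.
\end{corollary}

With two underlyings, option positions grow additively along a chain of states, as in \eqref{cycle}. With three they can double at each step. Such doubling recursions are known in the study of sums of functions of one variable, see \cite{KNB}. We choose the probabilities so that the sum of the three spaces is closed and optimality forces the doubling.

\begin{example}\label{ex3}
Let $0<\delta\le1/100$ and $r^f=1$. For $k\ge1$ let $S_k=\delta2^{-k-2}$, and let $n_k$ be an even integer with $2^{n_k}\ge\delta^{-2}$.

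\emph{The states.} States are triples of labels, with the conventions of Example \ref{ex2}, and $\G_i$ is generated by the coordinate $X_i$. Block $k$ consists of
\[
\omega_{j,1}=(j,j-1,j-1),\quad\omega_{j,2}=(j-1,j,j-1),\quad\omega_{j,3}=(j-1,j-1,j)\qquad(1\le j\le n),
\]
each of probability $S2^{-j}$, and of a terminal state $\omega_*=(n,n,n)$ of probability $\delta S2^{-n}$. The remaining mass, at least $1-\delta$, goes to $\omega_0=(0,0,0)$.

\emph{Closedness.} We claim that $M$ is the set of all $m\in L^2$ such that, in each block,
\begin{equation}\label{rel}
2^{-n}\big(m(\omega_*)-m(\omega_0)\big)=\sum_{j=1}^n\sum_{i=1}^3\big(-\tfrac12\big)^j\big(m(\omega_{j,i})-m(\omega_0)\big).
\end{equation}
This set is closed, since each relation involves finitely many atoms. To prove the claim we may assume $m(\omega_0)=0$. If $m=\sum_if_i(X_i)$, normalize $f_i(0)=0$ and put $s_j=\sum_if_i(j)$. Then $m(\omega_*)=s_n$ and
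\begin{equation}\label{rec}
\sum_im(\omega_{j,i})=s_j+2s_{j-1},
\end{equation}
so \eqref{rel} follows by telescoping.

Conversely, let $m\in L^2$ satisfy \eqref{rel}. In each block define recursively
\begin{equation}\label{rec2}
f_i(0)=0,\qquad f_i(j)=f_i(j-1)-s_{j-1}+m(\omega_{j,i}),\qquad s_j=\sum_if_i(j).
\end{equation}
Then $\sum_if_i(X_i)$ agrees with $m$ at $\omega_0$ and at every $\omega_{j,i}$. It also agrees at $\omega_*$, since both functions satisfy \eqref{rel}. It remains to prove square integrability. For a sequence $t=(t_j)$ write $[t]^2=\sum_{j=1}^n2^{-j}t_j^2$, and let $S\mu^2$, $\mu\ge0$, be the integral of $m^2$ over the block. Then $2^{-n/2}|s_n|\le\delta^{-1/2}\mu$. Apply Minkowski's inequality to \eqref{rec}, solved for $s_{j-1}$, and to \eqref{rec2}. We get
\[
[s]\le2^{-1/2}(3\mu+[s])+\delta^{-1/2}\mu,\qquad[f_i]\le2^{-1/2}([f_i]+[s])+\mu.
\]
Thus $[f_i]\le C_\delta\mu$, with $C_\delta$ depending only on $\delta$. Since $P(X_i=j)\le2S2^{-j}$ for $1\le j\le n$, summing over the blocks gives $\|f_i(X_i)\|_2^2\le2C_\delta^2\|m\|_2^2$. This proves the claim.

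\emph{The prices.} Put $\xi(\omega_{j,i})=(-1)^{j+1}\delta$ and $\xi(\omega_*)=1$. Since
\begin{equation}\label{geo}
3\sum_{j=1}^n\big(-\tfrac12\big)^j=-(1-2^{-n}),
\end{equation}
the integral of $\xi$ over a block is $\delta S$. Choose $\xi(\omega_0)\in[-\delta,0]$ so that $E[\xi]=0$. By \eqref{rel}, $\xi$ is orthogonal to $M$. For $t_0\in\R$ define
\[
m^*(\omega_0)=t_0,\qquad m^*(\omega_{j,i})=t_0+(-1)^{j+1}\delta,\qquad m^*(\omega_*)=t_0-3\delta(2^n-1).
\]
This function is integrable and satisfies \eqref{rel}. Let $y=\psi(m^*)$ and $t_1=\psi^{-1}(1)$. We have $E[y]\le1$ for $t_0=t_1-\delta$, and $E[y]\ge(1-\delta)(1+2\delta)\ge1$ for $t_0=t_1+2\delta$. Fix an intermediate $t_0$ with $E[y]=1$, and let $q=y+\xi$.

Away from the terminal states, $|m^*-t_1|\le3\delta$, so $|y-1|\le4\delta$. At the terminal states $m^*\le2-2/\delta$, so $0\le y\le\delta$. Consequently $E[q]=1$ and $|q-1|\le5\delta$ everywhere. Both parts of Lemma \ref{low} apply, with $\Omega_N$ consisting of $\omega_0$ and the first $N$ blocks.
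\end{example}

\begin{proof}[Proof of Theorem \ref{three}]
Use Example \ref{ex3} with $5\delta\le\delta_0$. Fix $k$ and put $r_k=\frac12\delta^{3/2}S^{1/2}2^{n/2}$. Let $z\in Z_\pi$ with $\|z\|_2\le r_k$. Then $|z|\le\frac12\delta2^n$ at $\omega_*$ and at $\omega_0$. So the function $v=c-z-m^*$ of Lemma \ref{low} satisfies
\[
v(\omega_*)-v(\omega_0)\ge3\delta(2^n-1)-\delta2^n\ge\delta2^n.
\]
It also satisfies \eqref{rel}. Together with \eqref{geo}, this gives
\[
\delta\le|v(\omega_0)|+\sum_{j,i}2^{-j}|v(\omega_{j,i})|.
\]
The weights on the right have sum at most $4$. Moreover $y\ge1/2$ at these states, and $P(\omega_0)\ge S$. Lemma \ref{low} with $\lambda=1/2$, Jensen's inequality and $H(0)=0$ give
\[
\rho(z)-J_*\ge\frac S4\Big(H(v(\omega_0))+\sum_{j,i}2^{-j}H(v(\omega_{j,i}))\Big)\ge SH(\delta/4).
\]
Thus $\Delta(r_k)\ge S_kH(\delta/4)$, and this bound does not depend on the integers $n_1,n_2,\dots$. Choose them so large that $r_k\uparrow\infty$ and $\eta(r)\le S_{k+1}H(\delta/4)$ for all $r\ge r_k$. For $r_k\le r\le r_{k+1}$ we then have $\Delta(r)\ge\Delta(r_{k+1})\ge\eta(r)$. In particular, there is no solution.

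Finally take $\mathrm w=r^f+\bar w$, with $\bar w$ from Lemma \ref{low}(2). The constraint $E[x]=\mathrm w$ leaves the second infimum in \eqref{Delta} unchanged and cannot decrease the first. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{class}]
The case $d=2$ follows from Theorems \ref{upper} and \ref{lower}. For $d\ge3$, use Theorem \ref{three} with $\delta_0=1/2$ and let the additional $\sigma$--algebras be trivial.

Let $d=1$ and $q_1=E[q|\G_1]>0$. On $M$ we have $J(m)=\EF[\Psi(m)-q_1m]$, and the integrand is minimized pointwise by $m=\psi^{-1}(q_1)$. For $\tau=2$ this is $q_1\in M$. For $\tau=1$ put $b'=b\wedge1$. Then $(\ln t)^2\le C(t+t^{-b'})$ for a constant $C$ and all $t>0$, and $\EF[q_1^{-b'}]\le\EF[q^{-b'}]<\infty$ by Jensen's inequality. Hence $\ln q_1\in M$. In both cases Lemma \ref{red} gives a solution.
\end{proof}

\begin{thebibliography}{99}\small

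\bibitem{ALS} B. Acciaio, M. Larsson, W. Schachermayer, The space of outcomes of semi-static trading strategies need not be closed, Finance Stoch. 21 (2017) 741--751.

\bibitem{BT} A. Ben-Tal, M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, Math. Finance 17 (2007) 449--476.

\bibitem{Cer} A. \v Cern\'y, Semimartingale theory of monotone mean--variance portfolio allocation, arXiv:1903.06912.

\bibitem{CMMR} A. \v Cern\'y, F. Maccheroni, M. Marinacci, A. Rustichini, On the computation of optimal monotone mean--variance portfolios via truncated quadratic utility, J. Math. Econom. 48 (2012) 386--395.

\bibitem{CRS} A. \v Cern\'y, J. Ruf, M. Schweizer, Dynamically optimal portfolios for monotone mean--variance preferences, arXiv:2503.08272.

\bibitem{Fes} I. Feshchenko, When is the sum of complemented subspaces complemented?, arXiv:1606.08048.

\bibitem{FKV} D. Filipovi\'c, M. Kupper, N. Vogelpoth, Approaches to conditional risk, SIAM J. Financial Math. 3 (2012) 402--432.

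\bibitem{GJ} R. C. Green, R. A. Jarrow, Spanning and completeness in markets with contingent claims, J. Econom. Theory 41 (1987) 202--210.

\bibitem{GM} P. Guasoni, E. Mayerhofer, Technical note---Options portfolio selection, Oper. Res. 68 (2020) 733--740.

\bibitem{GMZ} P. Guasoni, E. Mayerhofer, M. Zhao, Minimal $L^p$-densities with prescribed marginals, arXiv:2004.05028.

\bibitem{Guo10} T. Guo, Relations between some basic results derived from two kinds of topologies for a random locally convex module, J. Funct. Anal. 258 (2010) 3024--3047.

\bibitem{Guo19} T. Guo, Optimization of conditional convex risk measures, arXiv preprint, October 2019.

\bibitem{HR} L. P. Hansen, S. F. Richard, The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models, Econometrica 55 (1987) 587--613.

\bibitem{JYZ} H. Jin, J.-A. Yan, X. Y. Zhou, Continuous-time mean--risk portfolio selection, Ann. Inst. H. Poincar\'e Probab. Statist. 41 (2005) 559--580.

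\bibitem{KNB} A. K\l opotowski, M. G. Nadkarni, K. P. S. Bhaskara Rao, Geometry of good sets in $n$-fold Cartesian product, Proc. Indian Acad. Sci. Math. Sci. 114 (2004) 181--197.

\bibitem{KLR} T. C. Kwok, L. C. Lau, A. Ramachandran, Spectral analysis of matrix scaling and operator scaling, arXiv:1904.03213.

\bibitem{LS} G. F. Lawler, A. D. Sokal, Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, Trans. Amer. Math. Soc. 309 (1988) 557--580.

\bibitem{LLS} T. Leung, M. Lorig, Y. Shirai, Optimal positioning in derivative securities in incomplete markets, arXiv:2403.00139.

\bibitem{LMM} D. A. Lorenz, P. Manns, C. Meyer, Quadratically regularized optimal transport, arXiv:1903.01112.

\bibitem{MMRT} F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga, Portfolio selection with monotone mean--variance preferences, Math. Finance 19 (2009) 487--521.

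\bibitem{Nutz} M. Nutz, Quadratically regularized optimal transport: existence and multiplicity of potentials, arXiv:2404.06847.

\bibitem{RT} L. R\"uschendorf, W. Thomsen, Closedness of sum spaces and the generalized Schr\"odinger problem, Teor. Veroyatnost. i Primenen. 42 (1997) 576--590.

\bibitem{Tru} N. S. Trudinger, On the regularity of generalized solutions of linear, non-uniformly elliptic equations, Arch. Rational Mech. Anal. 42 (1971) 50--62.

\end{thebibliography}
\end{document}
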